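# Commit Before You Arrive: Optimal Reactive Policies Without Rewire-Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Committed Q-learning holds one option for as long as the observed feature stays the same. It finds the best reactive policy in rewire-robust environments and can fail in others. We show that the assumption can be removed by committing earlier. Every feature lies in a unique smallest set of features that is always entered with the same state distribution, which we call its *scope*. A variant of Q-learning that chooses each feature's option on entering its scope finds an optimal reactive policy in every finite episodic environment with deterministic observations. If no feature lies in more than $w$ scopes, the table has at most $|\Omega|^w$ entries per feature, where $\Omega$ is the option set. Quasi-Markov environments are the case $w=1$. The worst-case sample complexity is $|\Omega|^w$ up to polynomial factors, even when the scopes are unknown. Planning is fixed-parameter tractable in the number of options and the treewidth of the graph of overlapping scopes.

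## 1 Introduction

An agent that observes only a feature of the state cannot in general rely on dynamic programming, because the value of a feature depends on how it was reached. Finding the best *reactive* policy, which maps features to action distributions called options, is NP-hard (Littman, 1994). Eberhard, Vernade and Muehlebach (2026) identified a tractable case. In a *quasi-Markov* environment, each feature is always entered with the same state distribution, and it suffices to choose an option on entering a feature and keep it until leaving. Their Committed Q-learning remains optimal in *rewire-robust* environments, where the optimal policy is insensitive to how features are entered.

```
start → h1 ── right (−1/2) ──→ h2 ── right ──→ end
         │ down                 │ down
       ┌─▼──────────────────────▼─┐
     z │ c                      d │
       └──────────────────────────┘
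       pays 0          pays +1 (down), −1 (right)
```
*Figure 1. The states $c,d$ share the feature $z$. Payoffs are delivered by one-state features that end the episode (not drawn).*

Figure 1 shows what happens otherwise. The optimal policy goes right and then down twice, earning $1/2$. Committed Q-learning gives $z$ a single value, so it sees no reason to pay for the detour. For every exploring behavior policy, its limit goes down at $h_1$ and earns $0$.

This paper asks whether the failure can always be repaired by changing *when* the agent commits, and what the repair costs.

Although $z$ has two entrances, the set $\{h_1,h_2,z\}$ has only one. If the agent chooses its option for $z$ on entering this set, it can value $h_1$ and $h_2$ given that choice, and it never needs a value for $z$. We prove that every feature has a unique smallest such set, its *scope*.

Scopes may overlap without being nested, and they may be left and re-entered many times. An agent that chooses anew at each entrance could use its remaining commitments as memory, so it is unclear that its best behavior is reactive. The central step of our analysis shows that this freedom has no value: one reactive policy is optimal at all the entrances it reaches. Reactive optimization thus becomes an ordinary Markov decision process (MDP), whose number of states is exponential only in the number of commitments held at once.

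## 2 Preliminaries

We use the model of Eberhard et al. (2026). An environment has a finite state space $\mathcal X$, an initial distribution $p_0$, and a column-substochastic kernel $T_u$ for each action $u$. The missing mass goes to a terminal state. The agent observes $z_t=\varphi(x_t)$, where $\varphi$ maps $\mathcal X$ onto $\mathcal Z$ and the terminal state to $z^\bot$. It receives the reward $r(z_t)$, with $r(z^\bot)=0$.

The finite set $\Omega$ consists of distributions over actions, and $T_\omega=\sum_u\omega(u)T_u$. A reactive policy is a map $\pi:\mathcal Z\to\Omega$. It is optimal if it maximizes $J(\pi)=\mathbb E_\pi\sum_{t\ge1}r(z_t)$ among such maps. We delete all states that no sequence of options can reach.

**Notation.** A *region* is a nonempty set $S\subset\mathcal Z$. Its states are $\mathcal X_S$, and $\Pi_S$ is the coordinate projection onto them. A vector $c$ *hits* $S$ if $\Pi_Sc\ne0$. A *column* is either a vector $(T_\omega)_{:,x}$, whose *owner* is $\varphi(x)$, or $p_0$, whose owner is an extra symbol $\circ$. We set $z_{-1}=\circ$.

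## 3 Main results

**Definition 3.1.** The *entrance space* of a region $S$ is
$$\varsigma_S=\operatorname{span}\{\Pi_Sc: c\text{ is a column with owner outside }S\}.$$
The region is *quasi-Markov* if $\dim\varsigma_S=1$. The *scope* $K(z)$ is the smallest quasi-Markov region containing $z$, which exists by Lemma 4.1.

**Definition 3.2.** The *live set* of a feature $y$ is $L(y)=\{z:y\in K(z)\}$, and $L(\circ)=\emptyset$. The *commitment width* is $w=\max_y|L(y)|$. The *commitment graph* joins two features if their scopes intersect, or equivalently, if they lie in a common live set.

Thus $w=1$ exactly when every single feature is quasi-Markov. This is the condition of Eberhard et al. when $\Omega$ contains the pure actions. In general, $w$ is at most one plus the number of features that violate it, and it can be much smaller.

For example, extend Figure 1 to a path $h_1\to\dots\to h_{n+1}$, with separate actions leading from $h_i$ and $h_{i+1}$ into the two states of a feature $z_i$. Then $K(z_i)=\{h_i,h_{i+1},z_i\}$, so $w\le3$ for every $n$. Merging features would not help here, since any partition into quasi-Markov regions puts all the $h_i$ and $z_i$ in one block.

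**The algorithm.** We keep a table $Q(y,\alpha)$ indexed by features $y$ and commitments $\alpha\in\Omega^{L(y)}$. We write $Q(y,\pi)$ for $Q(y,\pi|_{L(y)})$ and set $Q(z^\bot,\cdot)=0$. A transition $y\to y'$ is *fresh* if $y'\notin L(y)$. This includes the start and the end of an episode. We count fresh transitions in a table $N$ and define
$$G_y(\pi)=\sum_{y'\in\mathcal Z}N(y,y')\,Q(y',\pi).$$

> **Algorithm 1: Scoped Q-learning**
>
> *Input:* live sets $L$, behavior policy $b:\mathcal Z\to\Delta_\Omega$, step sizes $(\lambda_k)$.
>
> Set $Q=0$ and $N=0$. Begin each episode with $y=\circ$, empty $\alpha$, and no open table entry. Repeat until the episode ends:
>
> 1. If $y=\circ$, observe the first feature $y'$. Otherwise play $\alpha(y)$, observe $y'$, and add $r(y')$ to $R$.
> 2. If $y'\in L(y)$, restrict $\alpha$ to $L(y')$ and go to step 5.
> 3. If an entry $e$ is open, let $\pi$ maximize $G_y$ among the policies extending $\alpha$, with a fixed tie-breaking rule. Add $\lambda_k\,(R+Q(y',\pi)-Q(e))$ to $Q(e)$, where this is the $k$th update of $e$.
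> 4. If $y'\ne z^\bot$, increment $N(y,y')$. Restrict $\alpha$ to $L(y)\cap L(y')$, and draw $\alpha(z)\sim b(z)$ independently for the other $z\in L(y')$. Open the entry $e=(y',\alpha)$ and set $R=0$.
> 5. Set $y=y'$.

For $w=1$, this is essentially Committed Q-learning with one update per visit to a feature.

A *greedy policy* for $(Q,N)$ is built as follows. Let $D$ be the set of features whose option has been fixed, initially empty. While some $y\in D\cup\{\circ\}$ is unprocessed, choose a maximizer of $G_y$ that agrees with the fixed options, and fix its options on $L(y')$ for every $y'$ with $N(y,y')>0$. Options that are never fixed are arbitrary.

**Assumption 3.3.** Every reactive policy terminates almost surely from every state.

This is the properness assumption of Eberhard et al. It is our only condition on the environment for convergence.

**Assumption 3.4.** The behavior policy gives every option positive probability at every feature. The step sizes lie in $(0,1]$, with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.

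**Theorem 3.5.** *Under Assumptions 3.3 and 3.4, the table $Q$ of Algorithm 1, which has at most $|\mathcal Z||\Omega|^w$ entries, converges almost surely. Almost surely, after finitely many updates, every greedy policy is an optimal reactive policy.*

*Proof.* See Section 5. ∎

Algorithm 1 takes the live sets as input. The proof also applies to any quasi-Markov regions $K(z)\ni z$ such that $y\in K(z)$ implies $K(y)\subset K(z)$, so safe overestimates of the scopes may be used. The next result shows that, statistically, the scopes need not be known at all.

**Theorem 3.6.** *Consider environments of commitment width at most $w$, with $|r|\le1$, in which every episode ends within $H$ steps. Let $\varepsilon,\delta\in(0,1)$.*

*(a) A learner that knows only $\mathcal Z,\Omega,H,w$ can find an $\varepsilon$-optimal reactive policy with probability $1-\delta$ in*
$$|\Omega|^w\cdot\operatorname{poly}\bigl(|\mathcal Z|,H,1/\varepsilon,\log|\Omega|,\log(1/\delta)\bigr)$$
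*episodes, independently of $|\mathcal X|$.*

*(b) If $\Omega$ consists of at least two pure actions, $H>w$ and $\delta\le1/2$, every learner needs at least $|\Omega|^w/2-1$ episodes in the worst case, even if it knows the scopes.*

*Proof.* See Appendix B. ∎

The learner in (a) is not computationally efficient. The cost of computation depends on how the scopes overlap.

**Theorem 3.7.** *Given a rational model satisfying Assumption 3.3, the scopes can be computed in polynomial time. Let $k$ be the treewidth of the commitment graph.*

*(a) An optimal reactive policy can be computed in time $|\Omega|^{O(k+1)}$ times a polynomial in the input size.*

*(b) If $w\le2$, then $k\le1$. If every scope is entered through a single feature, as with deterministic $p_0$ and $T_\omega$, then $k=w-1$.*

*(c) The problem is NP-hard for $w\le3$ and $|\Omega|=2$. Under the exponential time hypothesis, these instances cannot be solved in time $2^{o(k)}$ times a polynomial.*

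*Proof.* See Appendix C. ∎

## 4 Quasi-Markov regions

Every region can be reached, so $\dim\varsigma_S\ge1$. If $S$ is quasi-Markov, let $\sigma_S$ be the probability vector in $\varsigma_S$, and let $p_S$ be the distribution it induces on features. The features with $p_S(y)>0$ are the *gates* of $S$. A column owned outside a region is also owned outside each subregion. Hence, for quasi-Markov regions $S\subset S'$,
$$\Pi_S\sigma_{S'}\text{ is a multiple of }\sigma_S.\tag{1}$$

**Lemma 4.1.** *If two quasi-Markov regions intersect, their union and intersection are quasi-Markov.*

*Proof.* Let $U_S$ be the span of the columns owned outside $S$ and the unit vectors of the states outside $\mathcal X_S$. Then $\dim U_S=\dim\varsigma_S+|\mathcal X\setminus\mathcal X_S|$. We have $U_{S\cap S'}=U_S+U_{S'}$ and $U_{S\cup S'}\subset U_S\cap U_{S'}$. Taking dimensions and cancelling the cardinalities gives
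$$\dim\varsigma_{S\cap S'}+\dim\varsigma_{S\cup S'}\le\dim\varsigma_S+\dim\varsigma_{S'}=2.$$
Both terms on the left are at least $1$. ∎

The region $\mathcal Z$ is quasi-Markov, since only $p_0$ enters it. So scopes exist. By minimality, $y\in K(z)$ implies $K(y)\subset K(z)$, and therefore
$$y\in L(y),\qquad z\in L(y)\implies L(z)\subset L(y).\tag{2}$$

For $y\in\mathcal Z\cup\{\circ\}$, the *free regions* of $y$ are the connected components of the commitment graph after $L(y)$ is removed. A fresh transition from $y$ either terminates or enters one of them.

**Lemma 4.2.** *Let $S$ be a free region of $y$. Then:*

*(i) $S$ is quasi-Markov and $y\notin S$;*

*(ii) $L(y')\cap S=\emptyset$ for $y'\notin S$;*

*(iii) $L(y')\subset S\cup L(y)$ for $y'\in S$.*

*Proof.* Let $z\in S$ and $y'\in K(z)$. Then $y'\notin L(y)$, since otherwise (2) gives $z\in L(y)$. Both $y'$ and $z$ lie in $L(y')$, so they are equal or adjacent. Hence $y'\in S$. This proves (ii) and shows that $S=\bigcup_{z\in S}K(z)$. As $S$ is connected, repeated use of Lemma 4.1 shows that it is quasi-Markov. Also $y\notin S$ by (2). Finally, every member of $L(y')$ is equal or adjacent to $y'$, which gives (iii). ∎

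**Lemma 4.3.** *Each feature $y$ has a distribution $\sigma_y$ on its states such that $\Pi_{\{y\}}\sigma_S=p_S(y)\sigma_y$ for every quasi-Markov region $S$.*

*Proof.* Let $y$ be a gate of both $S$ and $S'$. Their union is quasi-Markov, and $\sigma_{S\cup S'}$ hits one of them, say $S$. By (1) it hits $\{y\}$, and hence also $S'$. By (1) again, the restrictions of $\sigma_S$ and $\sigma_{S'}$ to $y$ are both proportional to that of $\sigma_{S\cup S'}$. If $y$ is never a gate, any $\sigma_y$ will do. ∎

Let $c$ be a column owned by $y$, and let $y'$ lie in a free region $S$ of $y$. The last two lemmas give
$$\Pi_{\{y'\}}c=(\mathbf 1^\top\Pi_Sc)\,p_S(y')\,\sigma_{y'}.\tag{3}$$
So, given the entire past and the event that a fresh transition enters $S$, the next feature $y'$ has law $p_S$. Given also $y'$, the next state has law $\sigma_{y'}$.

Define $Q_S(\pi)=\sum_{y'}p_S(y')Q(y',\pi)$ and $N(y,S)=\sum_{y'\in S}N(y,y')$. Call nonnegative weights $N$ on the fresh transitions *exact* if $N(y,\cdot)$ is a multiple of $p_S$ on each free region $S$ of each $y$. The next lemma shows that a greedy policy never benefits from revising its options at an entrance.

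**Lemma 4.4 (No revision).** *Let $Q$ be any table and let $N$ be exact. Let $\hat\pi$ be a greedy policy, with final fixed set $D$. Suppose $y\in D\cup\{\circ\}$ has a free region $S$ with $N(y,S)>0$. Then all gates of $S$ lie in $D$, and*
$$Q_S(\hat\pi)=\max\{Q_S(\pi):\pi=\hat\pi\text{ on }L(y)\}.$$

*Proof.* The gates are fixed at the latest when $y$ is processed. Consider the first step that fixes any member of $S$, and let $y_1$ be the element it processes. Then $y_1\notin S$, so $L(y_1)\cap S=\emptyset$ by Lemma 4.2(ii). The connected set $S$ therefore lies in a free region $S_1$ of $y_1$.

This step fixes a set $L(y')$ that meets $S$, for some $y'$ with $N(y_1,y')>0$. By Lemma 4.2(ii), $y'\in S$. Exactness on $S_1$ and (1) now show that $N(y_1,\cdot)=\kappa p_S$ on $S$, with $\kappa>0$. Using Lemma 4.2(ii) once more,
$$G_{y_1}=\kappa Q_S+(\text{terms that do not depend on the options in }S).$$
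All options in $S$ were still unfixed, so the chosen maximizer cannot increase $Q_S$ by changing them. The step fixes every option on which $Q_S$ depends, so the same is true of $\hat\pi$. By Lemma 4.2(iii), $Q_S$ depends only on the options in $S\cup L(y)$, which proves the claim. ∎

## 5 Proof of Theorem 3.5

We define an MDP in which the agent may revise its options at every entrance. We show that its optimal value is attained by a reactive policy, that all its policies terminate, and that Algorithm 1 solves it.

**Definition 5.1.** The *revision MDP* has two kinds of states. In both, $\alpha\in\Omega^{L(y)}$.

- In a *choice state* $(y,\alpha,S)$, the set $S$ is a free region of $y$. An action is a reactive policy $\pi$ extending $\alpha$. The reward is zero, and the next state is $(y',\pi|_{L(y')})$ with $y'\sim p_S$.
- In an *entry state* $(y,\alpha)$, there is one action. Run the environment from $\sigma_y$ under $\alpha$, up to and including the first fresh transition $y_1\to y_2$. The reward is the expected sum of rewards of this segment. If $y_2=z^\bot$, the MDP terminates. Otherwise it moves to $(y_1,\alpha|_{L(y_1)},S)$, where $S$ is the free region of $y_1$ containing $y_2$.

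The initial state is $(\circ,\emptyset,S)$ with probability $\mathbf 1^\top\Pi_Sp_0$. We keep only the reachable states.

By (2), a segment stays in $L(y)$ until its last transition, so $\alpha$ specifies all the options it needs. By (3), every policy of this MDP can be executed in the environment with the same expected return. In particular, always choosing the action $\pi$ earns $J(\pi)$.

Set $N_\star(y,\cdot)=p_S$ on $S$ whenever some choice state $(y,\alpha,S)$ is reachable, and $N_\star=0$ elsewhere. These weights are exact. Let $Q_\star$ be the optimal values of the entry states, with zeros at unreachable entries.

**Lemma 5.2.** *Suppose all stationary policies of the revision MDP are proper. If $\hat\pi$ is greedy for $(Q_\star,N_\star)$, then $J(\hat\pi)$ is the optimal value of the revision MDP. In particular, $\hat\pi$ is an optimal reactive policy.*

*Proof.* Always choose the action $\hat\pi$. We claim that every visited state has its first coordinate in $D\cup\{\circ\}$. This holds initially. A choice state leads to a gate, which is in $D$ by Lemma 4.4. An entry state at $y\in D$ leads to some $y_1\in L(y)$. Since $D$ is a union of live sets, (2) gives $y_1\in D$.

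By Lemma 4.4, the action $\hat\pi$ attains the maximum in the Bellman equation at every visited choice state. It therefore earns the optimal value, which is at least $J(\pi)$ for every reactive $\pi$. ∎

Assumption 3.3 concerns only reactive policies, so the hypothesis of this lemma needs proof.

**Lemma 5.3.** *Under Assumption 3.3, all stationary policies of the revision MDP are proper.*

*Proof.* Let $B<\infty$ bound the expected episode length of all reactive policies. For $\gamma\in(0,1)$, replace each $T_u$ by $\gamma T_u$ and each nonterminal reward by $1$. This changes neither the entrance spaces nor the reachable states of the revision MDP, and it makes all policies proper. Apply Lemma 5.2 to the modified environment. It shows that every policy of the revision MDP, executed in the original environment, satisfies
$$\mathbb E\sum_{t\ge1}\gamma^t[z_t\ne z^\bot]\le B.$$
Letting $\gamma\uparrow1$, every policy terminates almost surely from the initial distribution. This includes a policy that reaches a given state with positive probability and then switches to a given stationary policy. ∎

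**Lemma 5.4.** *Let $Q_n,N_n$ be the tables when the $n$th entry is opened. Let $\hat N_n$ be $N_n$ normalized to sum to one on each pair $(y,S)$ with $N_n(y,S)>0$. Under Assumptions 3.3 and 3.4, almost surely $Q_n\to Q_\star$ and $\hat N_n\to N_\star$, and the supports of $N_n$ and $N_\star$ eventually agree.*

*Proof.* The options in step 4 could be drawn for all features outside $L(y)$ before $y'$ is seen. The behavior is thus a randomized stationary policy of the revision MDP that gives every action positive probability. By Lemma 5.3 and Theorem A.1, its episodes are finite. They are independent and identically distributed, so every reachable state is visited infinitely often. Unreachable entries stay at zero. The claims about $N_n$ follow from (3) and the law of large numbers.

On reachable entries $e$, with reward $\bar R(e)$ and transition law $P$, define
$$(FQ)(e)=\bar R(e)+\sum_{(y,\alpha,S)}P(y,\alpha,S\mid e)\max_{\pi\text{ extends }\alpha}Q_S(\pi).$$
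This is the Bellman operator of the revision MDP applied twice. By Theorem A.1, it is a weighted max-norm contraction with fixed point $Q_\star$.

Condition on all observations and sampled options up to the opening of the $n$th entry $e=(y_e,\alpha_e)$. By (3), the state has law $\sigma_{y_e}$. Suppose the segment leads to the choice state $(y,\alpha,S)$. The maximizer $\pi$ in step 3 does not depend on the next feature, so the bootstrap term has mean $(Q_n)_S(\pi)$.

Given $\alpha$, the contributions of different free regions to $G_y$ depend on disjoint sets of options, by Lemma 4.2(iii). Hence, once $N_n(y,S)>0$, the policy $\pi$ maximizes $\sum_{y'\in S}\hat N_n(y,y')Q_n(y',\cdot)$ among the extensions of $\alpha$. It falls short of maximizing $(Q_n)_S$ by at most
$$2\,\|Q_n\|_\infty\sum_{y'\in S}|\hat N_n(y,y')-p_S(y')|.$$

The conditional mean of the update target therefore differs from $(FQ_n)(e)$ by at most $\theta_n\|Q_n\|_\infty$, where $\theta_n\to0$ almost surely. Each segment follows a reactive policy, so its length has geometric tails. The conditional variance of the target is thus $O(1+\|Q_n\|_\infty^2)$, and Theorem A.2 applies. ∎

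To finish the proof of Theorem 3.5, note that $L(y)$ is already fixed when the greedy procedure processes $y$. The free regions of $y$ are then optimized independently, so replacing $N_n$ by $\hat N_n$ does not change the maximizers. There are finitely many possible comparisons between policies. By Lemma 5.4, each comparison that is strict in the limit is eventually strict in the same direction. For large $n$, every run of the procedure on $(Q_n,N_n)$ is therefore a valid run on $(Q_\star,N_\star)$. Its output is optimal by Lemmas 5.2 and 5.3. ∎

## 6 Related work

The closest work is that of Eberhard et al. (2026), who introduced Committed Q-learning, entrance spaces and quasi-Markov environments. Theorem 3.5 replaces their condition on the environment by a bound on the table size. Their algorithm remains cheaper in rewire-robust environments of large width. General methods for reactive policies use local improvement (Perkins, 2002; van Zuijlen and Antunes, 2025), branch and bound (Meuleau et al., 1999), or integer programming (Cohen and Parmentier, 2018).

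Choosing in advance what to do at later observations is the idea of the common-information approach (Nayyar et al., 2013). Koller and Milch (2003) decompose influence diagrams by the relevance of one decision to another. Zhang and Sandholm (2022) obtain width-dependent algorithms for team games from tree decompositions. Their input is an explicit game tree in which each information set lies at one depth. Here a feature may recur any number of times and must receive the same option each time, which is the difficulty that Lemma 4.4 resolves.

Without structure, policy search needs a number of episodes exponential in the horizon (Kearns et al., 1999; Krishnamurthy et al., 2016). Efroni et al. (2022) reduce the exponent to the number of time steps needed to decode the state. In Theorem 3.6, the state need never be decodable, and a segment may last the whole episode. Our proof adapts the optimistic elimination of Jiang et al. (2017) to test which transitions are fresh.

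Several other ingredients are borrowed. Lemma 4.1 rests on the known submodularity of cut-rank (see Oum and Seymour, 2006). Distrusting the values of aliased observations goes back to Whitehead and Ballard (1991), and updates over segments to Bradtke and Duff (1994). Guestrin et al. (2002) maximize sums of local Q-functions by variable elimination. The identity $k=w-1$ parallels the chordality of interference graphs in compilers (Hack and Goos, 2006). Our lower bounds use the standard combination lock and a random-clause construction in the style of Chu and Halpern (2001).

## 7 Conclusion

Committing at the entrance of a scope makes dynamic programming exact for reactive policies in every proper environment. Quasi-Markov environments form the first level of a hierarchy whose $w$th level costs $|\Omega|^w$ episodes, up to polynomial factors.

Our lower bounds are worst-case, and a particular environment may be easier than its width suggests. Two questions remain open. Can one learn in polynomial time at bounded treewidth without knowing the scopes? Can regions that are only approximately quasi-Markov be used to trade width for accuracy?

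## References

- Bertelè, U. and Brioschi, F. *Nonserial Dynamic Programming.* 1972.
- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming.* 1996.
- Bradtke, S. and Duff, M. Reinforcement learning methods for continuous-time Markov decision problems. *NeurIPS*, 1994.
- Chu, F. and Halpern, J. On the NP-completeness of finding an optimal strategy in games with common payoffs. *Int. J. Game Theory*, 2001.
- Cohen, V. and Parmentier, A. Linear programming for decision processes with partial information. arXiv:1811.08880, 2018.
- Eberhard, O., Vernade, C. and Muehlebach, M. Commit to the bit: Reactive reinforcement learning done right. *ICML*, 2026. arXiv:2605.28276.
- Efroni, Y., Jin, C., Krishnamurthy, A. and Miryoosefi, S. Provable reinforcement learning with a short-term memory. *ICML*, 2022.
- Garey, M., Johnson, D. and Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.
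- Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization.* 1988.
- Guestrin, C., Lagoudakis, M. and Parr, R. Coordinated reinforcement learning. *ICML*, 2002.
- Hack, S. and Goos, G. Optimal register allocation for SSA-form programs in polynomial time. *Inf. Process. Lett.*, 2006.
- Impagliazzo, R., Paturi, R. and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Kearns, M., Mansour, Y. and Ng, A. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- Koller, D. and Milch, B. Multi-agent influence diagrams for representing and solving games. *Games Econ. Behav.*, 2003.
- Krishnamurthy, A., Agarwal, A. and Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
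- Littman, M. Memoryless policies: Theoretical limitations and practical results. *SAB*, 1994.
- Meuleau, N., Kim, K.-E., Kaelbling, L. and Cassandra, A. Solving POMDPs by searching the space of finite policies. *UAI*, 1999.
- Nayyar, A., Mahajan, A. and Teneketzis, D. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE TAC*, 2013.
- Oum, S. and Seymour, P. Approximating clique-width and branch-width. *JCTB*, 2006.
- Perkins, T. Reinforcement learning for POMDPs based on action values and stochastic optimization. *AAAI*, 2002.
- Robertson, N. and Seymour, P. Graph minors XIII: The disjoint paths problem. *JCTB*, 1995.
- van Zuijlen and Antunes. Memoryless policy iteration for episodic POMDPs. arXiv:2512.11082, 2025.
- Whitehead, S. and Ballard, D. Learning to perceive and act by trial and error. *Machine Learning*, 1991.
- Zhang, B. H. and Sandholm, T. Team correlated equilibria in zero-sum extensive-form games via tree decompositions. *AAAI*, 2022.

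# Appendix

## A Auxiliary results

**Theorem A.1** (Bertsekas and Tsitsiklis, 1996, Propositions 2.1 and 2.2). *Suppose all stationary policies of a finite episodic MDP are proper. Then its Bellman optimality operator is a weighted max-norm contraction, its fixed point is the optimal value function, and every stationary policy attaining the Bellman maximum is optimal.*

With unit rewards, this also bounds the expected duration of every policy.

**Theorem A.2** (ibid., Proposition 4.5). *Let $F$ be a weighted max-norm contraction on a finite-dimensional space, and let*
$$Q_{n+1}(e)=Q_n(e)+\beta_n(e)\bigl((FQ_n)(e)-Q_n(e)+\xi_n(e)+u_n(e)\bigr).$$
*Suppose that the following hold almost surely.*

1. *The step sizes $\beta_n(e)\ge0$ are determined by the past, with $\sum_n\beta_n(e)=\infty$ and $\sum_n\beta_n(e)^2<\infty$.*
2. *Given the past, $\xi_n(e)$ has mean zero and variance at most $C(1+\|Q_n\|^2)$, for a constant $C$.*
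3. *$|u_n(e)|\le\theta_n(1+\|Q_n\|)$, where $\theta_n\to0$.*

*Then $Q_n$ converges almost surely to the fixed point of $F$.*

## B Proof of Theorem 3.6

### Upper bound

Prepend to each episode a fixed state with its own feature $y_0$, from which every option leads to $p_0$. This preserves the width, increases $H$ by one, and shifts $J$ by a constant.

An *edge* is a pair in $(\mathcal Z\cup\{\circ\})\times\mathcal Z$. It is traversed at time $t$ if it equals $(z_{t-1},z_t)$. Let $m$ be the number of edges, and let $n_\rho(e)$ be the expected number of traversals of $e$ under the reactive policy $\rho$. Set $\eta=\varepsilon/(14H)$ and $\theta=\varepsilon/(18Hm)$.

**Candidates.** A candidate $f=(\Lambda,\pi,v)$ consists of sets $\Lambda(y)\subset\mathcal Z$ of size at most $w$ satisfying (2), a reactive policy $\pi$, and a function $v:\mathcal Z\to\eta\mathbb Z\cap[-H,H]$. We set $\Lambda(\circ)=\emptyset$ and $v(z^\bot)=0$. The number $M$ of candidates satisfies
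$$\log M\le|\mathcal Z|\bigl(|\mathcal Z|+\log|\Omega|+\log(2H/\eta+1)\bigr).$$

A transition $y\to y'$ is *$f$-fresh* if $y'\notin\Lambda(y)$. With $\tau$ the time of the first $f$-fresh transition after $t$, define
$$\Delta_f(t)=\sum_{s=t+1}^{\tau}r(z_s)+v(z_\tau)-v(z_t),\qquad|\Delta_f(t)|\le3H.$$
Let $g_f(x)$ be its mean when $\pi$ is followed from $x_t=x$. Let $g_f(\rho,e)$ be the average of $g_f$ over the states at which $\rho$ arrives through $e$, weighted by expected visits. Summing $\Delta_f$ over the segments of an episode gives
$$J(\pi)-v(y_0)=\sum_{e\ f\text{-fresh}}n_\pi(e)\,g_f(\pi,e).\tag{4}$$

**Estimation.** To *probe* a policy $\rho$, repeat the following experiment. Draw $t\in\{0,\dots,H-1\}$ and a reactive policy $\rho'$ uniformly. Follow $\rho$ before time $t$, and follow $\rho'$ from time $t$ on. For every edge $e=(y,y')$ and candidate $f$, record
$$X=H\,[e\text{ is traversed at }t],\qquad Y=X\,|\Omega|^{|\Lambda(y')|}\,[\rho'=\pi\text{ on }\Lambda(y')]\,\Delta_f(t).$$
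By (2), the features at times $t,\dots,\tau-1$ lie in $\Lambda(z_t)$. Hence $\mathbb EX=n_\rho(e)$ and $\mathbb EY=n_\rho(e)g_f(\rho,e)$. Both variables are bounded by $3H^2|\Omega|^w$ and have second moment at most $9H^4|\Omega|^w$.

Let $\zeta=\eta\theta/(8H)$. By Bernstein's inequality, $O(H^4|\Omega|^w\zeta^{-2}\log(mM/\delta))$ episodes estimate all these means to within $\zeta$, with failure probability at most $\delta/(2m+1)$. Let $\hat n_\rho(e)$ be the sample mean of $X$, and $\hat g_f(\rho,e)$ the sample mean of $Y$ divided by it. Call $e$ *heavy* if $\hat n_\rho(e)\ge2\theta$. On a successful probe, a non-heavy edge has $n_\rho(e)\le3\theta$, and a heavy edge has
$$|\hat g_f(\rho,e)-g_f(\rho,e)|\le\frac{(1+3H)\zeta}{2\theta}\le\eta\quad\text{for all }f.$$

**The learner.** Each edge may be assigned a *witness* policy $\rho_e$, whose estimates are stored, and may be marked *refuted*. Initially no edge has a witness or is refuted. A candidate $f$ is *eligible* if no $f$-fresh edge is refuted and $|\hat g_f(\rho_e,e)|\le3\eta$ for every $f$-fresh edge with a witness.

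In each round, choose an eligible $f=(\Lambda,\pi,v)$ that maximizes $v(y_0)$, and probe $\pi$.

1. If a heavy $f$-fresh edge has no witness, make $\pi$ its witness.
2. Otherwise, if a heavy $f$-fresh edge has $|\hat g_f(\pi,e)-\hat g_f(\rho_e,e)|>2\eta$, mark it refuted.
3. Otherwise, output $\pi$.

There are at most $2m+1$ rounds, which gives the stated number of episodes. With probability at least $1-\delta$, all probes succeed, and we assume this from now on.

**Correctness.** If $e=(y,y')$ is fresh for the true live sets, (3) gives $g_f(\rho,e)=\sigma_{y'}^\top g_f$ for every $f$ and every $\rho$ that traverses $e$. Such an edge is therefore never refuted.

Let $\pi_\star$ be an optimal reactive policy, with state values $v_{\pi_\star}$. Consider the candidate $f_\star=(L,\pi_\star,v)$, where $v(y)$ is $\sigma_y^\top v_{\pi_\star}$ rounded toward zero to the grid. A segment that begins with a fresh edge also ends with a fresh transition. By (3), its mean residual $\Delta$ would be zero without rounding, so $|g_{f_\star}(\rho,e)|\le2\eta$ on fresh edges. Thus $f_\star$ is always eligible, and every chosen candidate has $v(y_0)\ge J(\pi_\star)-\eta$.

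In the last round, every heavy $f$-fresh edge has $|g_f(\pi,e)|\le\eta+2\eta+3\eta$. An episode traverses at most $H$ edges, so (4) gives
$$J(\pi)\ge J(\pi_\star)-\eta-6\eta H-9\theta Hm\ge J(\pi_\star)-\varepsilon.$$

### Lower bound

Take features $z_1,\dots,z_w$ and a one-state goal feature that pays $1$ and then terminates. All other rewards are zero. The initial feature $z_1$ has one good state, and each later $z_i$ has a good and a bad state. Fix $\beta\in\Omega^w$. In the good state of $z_i$, the action $\beta_i$ leads to the next good state, or to the goal if $i=w$. Every other move leads to the next bad state, or terminates if $i=w$.

The regions $\{z_1,\dots,z_w\}$ and $\{\text{goal}\}$ are quasi-Markov, so the width is at most $w$. The entrance spaces, and hence the scopes, do not depend on $\beta$. Only policies that play $\beta$ have nonzero return, and an episode reveals only whether $\beta$ was played. For uniform $\beta$, a learner with $n$ episodes and one output therefore succeeds with probability at most $(n+1)/|\Omega|^w$. ∎

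## C Proof of Theorem 3.7

**Computing scopes.** Order the columns with $p_0$ first and the rest in breadth-first order of their states. Every state is hit before its own columns appear. So the first column that hits a region is owned outside it.

Start with $S=\{z\}$, and let $c$ be the first column that hits $S$. If a column $c'$ owned outside $S$ has $\Pi_Sc'\notin\operatorname{span}\{\Pi_Sc\}$, add its owner to $S$ and repeat. Here $c'\ne p_0$, since $p_0$ either equals $c$ or misses $S$. After fewer than $|\mathcal Z|$ additions, $S$ is quasi-Markov.

It remains to show that $S$ stays inside $K=K(z)$. Suppose $S\subset K$, but $c'$ is owned outside $K$. Since $c'$ hits $S$, so does $\sigma_K$. The first column that hits $K$ is a positive multiple of $\sigma_K$ on $K$. It therefore hits $S$, and must be $c$. Then $c$ and $c'$ are proportional on $S$, a contradiction.

**(a)** Assume $|\Omega|\ge2$, as otherwise there is only one policy. Live sets are cliques, so $w\le k+1$. The revision MDP has at most $(|\mathcal Z|+1)^2|\Omega|^w$ states. The rewards and transition probabilities of its entry states solve linear systems of size at most $|\mathcal X|$. The possible successors of $(y,\alpha,S)$ are the pairs $(y',\alpha')$ with $y'$ a gate of $S$ and $\alpha'=\alpha$ on $L(y)\cap L(y')$. The reachable states can thus be found by graph search.

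The optimal values form the unique solution of the linear program that minimizes their sum subject to the Bellman inequalities. There may be exponentially many inequalities. Finding a violated one, however, only requires maximizing each $Q_S$, which is a sum of functions on cliques of the commitment graph.

A tree decomposition of width $O(k+1)$ can be found in time $2^{O(k)}$ times a polynomial (Robertson and Seymour, 1995). Variable elimination then maximizes such a sum in time $|\Omega|^{O(k+1)}$ times a polynomial (Bertelè and Brioschi, 1972). The ellipsoid method solves the program exactly with polynomially many separation calls (Grötschel et al., 1988). The greedy procedure on $(Q_\star,N_\star)$ needs at most $|\mathcal Z|+1$ further maximizations of this kind. Its output is optimal by Lemmas 5.2 and 5.3.

**(b)** If $w\le2$, every edge of the commitment graph equals $L(y)$ for one of its endpoints $y$. On a cycle, distinct edges need distinct endpoints, so each vertex is assigned a different edge of the cycle. But $L(y)=\{y,z\}$ implies $L(z)\subset L(y)$, so $z$ cannot be assigned another edge. The graph is therefore a forest.

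Now suppose each $K(z)$ has a single gate $g_z$. Draw an arc $y\to y'$ whenever a column owned by $y$ hits $\{y'\}$, and let $d$ be the distance from $\circ$. Every arc entering $K(z)$ ends at $g_z$.

If $K(z)$ and $K(z')$ intersect, take a path from $\circ$ to a common feature. The later of its last entrances into the two scopes lies in both, so one gate lies in the other scope. If $g_{z'}\in K(z)\setminus\{g_z\}$, then $d(g_z)<d(g_{z'})$. Hence $d(g_{z'})\le d(g_z)$ implies $z'\in L(g_z)$.

Order the features by $d(g_z)$. Each $z$ and its earlier neighbors lie in the clique $L(g_z)$. Eliminating the features in reverse order adds no edges and gives $k\le w-1$. The reverse inequality holds because live sets are cliques.

**(c)** Take a MAX-2-SAT instance with $n$ variables. The episode starts in a uniformly random clause, each clause being a one-state feature. There, the two actions lead to the states of its two literals. The literal states of a variable share a feature, in which the action is read as a truth value. The agent then moves to a one-state goal with reward $1$ if the literal is true, and terminates otherwise. The optimal return is the largest fraction of clauses that can be satisfied simultaneously.

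A variable together with its clauses is entered only through $p_0$, so this region is quasi-Markov. One-state features are quasi-Markov too. Hence $w\le3$. Removing the $n$ variable features leaves a graph without edges, so $k\le n$. MAX-2-SAT is NP-hard by a linear-size reduction from 3-SAT (Garey et al., 1976). Under the exponential time hypothesis, it therefore has no $2^{o(n)}$ algorithm (Impagliazzo et al., 2001). ∎
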